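\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Rank Two Suffices for Low-Rank Phase Retrieval of Flat Signals\\
from a Constant Number of Coded Diffraction Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
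This paper studies the low-rank subproblems that augmented Lagrangian (AL) solvers such as HALLaR generate for the phase retrieval semidefinite program with random coded diffraction patterns. The signal is a fixed unit vector $x\in\CC^n$ that is flat, meaning that $n\|x\|_4^4$ is bounded. The mask entries are i.i.d., bounded, bounded away from zero, and invariant in law under multiplication by $\ii$. It is shown that, for large $n$ and with high probability, a number of masks independent of $n$ suffices for the ordinary quartic least squares objective to have no spurious second-order critical point at any factorization rank $r\ge2$. The objective is neither reweighted nor truncated. For AL subproblems, noisy data and approximate critical points, the result becomes an error bound. Its constants are dimension-free but not explicit. The theorem does not extend to rank one: with $n^9$ unit-modulus masks, a signal with a zero entry gives rise to a spurious local minimizer with high probability.
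\end{abstract}

\section{Introduction}

\emph{Phase retrieval} asks for a vector $x\in\CC^n$ given the intensities $b_i=|a_i^*x|^2$, $i=1,\dots,m$. With $(\cA X)_i:=a_i^*Xa_i$, the PhaseLift relaxation \cite{CSV} is the semidefinite program (SDP)
\begin{equation}\tag{P}\label{eq:P}
\min_X\ \{\tr X\ :\ \cA X=b,\quad X\succeq0\}.
\end{equation}
In the \emph{coded diffraction} model \cite{CLS}, the signal is multiplied entrywise by each of $L$ random masks and then Fourier transformed. Thus $m=nL$, and $\cA$ can be applied to a low-rank matrix in nearly linear time.

\paragraph{Low-rank subproblems.}
Large instances of \eqref{eq:P} are solved by combining the augmented Lagrangian (AL) method with the Burer--Monteiro factorization $X=YY^*$ \cite{BM}. If $\mathcal L_\beta(\cdot\,;p)$ denotes the AL function with penalty $\beta$ and multiplier $p$, the subproblems take the form
\begin{equation}\tag{$\mathrm L_r$}\label{eq:Lr}
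\min_Y\ \{\mathcal L_\beta(YY^*;p)\ :\ Y\in\CC^{n\times r}\}.
\end{equation}
They are nonconvex. The HALLaR method of Monteiro, Sujanani and Cifuentes \cite{MSC} leaves their spurious stationary points by Frank--Wolfe steps that increase $r$, and its analysis lets $r$ grow with the requested accuracy. General landscape theory for the factorization requires $r$ of order $\sqrt m$ \cite{BVB,WW}.

The experiments in \cite{MSC} behave much better. They use Gaussian signals and twelve masks, with $n$ ranging from $10^4$ to about $3\cdot10^6$. Every computed solution has rank at most seven, and seven of the eight medium-sized instances end at rank two. This raises the question of whether the number of masks and the rank can both be kept independent of $n$ for the unmodified quadratic penalty.

\paragraph{Outline of the results.}
This paper answers the question for flat signals, namely fixed unit vectors with $n\|x\|_4^4$ bounded, and for a class of masks that contains those of \cite{MSC}. Suppose that $n$ is large and $L_0\le L\le n^{10}$, where $L_0$ does not depend on $n$. Theorem~\ref{thm:main} shows that, with high probability, the following hold for all $r\ge2$ at once:
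\begin{itemize}
\item[i)] every second-order critical point of $Y\mapsto\|\cA(YY^*)-b\|^2$ satisfies $YY^*=xx^*$;
\item[ii)] for every second-order critical point of \eqref{eq:Lr}, the nuclear norm of $YY^*-xx^*$ is at most a constant times $(1+\|p\|/\sqrt m)/\beta$, under the normalization of Subsection~\ref{ss:problem}.
\end{itemize}
Both statements are robust to inexact criticality, and the tolerance on the Hessian does not depend on $n$. Proposition~\ref{prop:one} shows that i) fails for $r=1$ within the same range of parameters.

The results have three limitations. The constant $L_0$ is not explicit, so the value $L=12$ is not certified. The rank-one counterexample uses polynomially many masks, and the rank-one landscape for constant $L$ is left open. Finally, the inner solver of HALLaR guarantees only first-order stationarity, so the theorem describes its subproblems but does not bound the rank of its iterates.

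\paragraph{Outline of the proof.}
There are two obstacles when $L$ is constant. The first is that a few intensities are very large, which makes the usual second-order argument lose a logarithm. It is removed by testing the Hessian in directions built from a single vector $a_i$. The second column of $Y$ supplies such a direction that leaves the $i$-th intensity unchanged to first order, and this gives a lower bound on each individual residual.

The second obstacle is that the numbers $a_i^*h$ can be concentrated on a few indices, because a fixed number of masks nearly coincide on some small sets of coordinates. It is shown that the large entries can nevertheless be approximated, at all scales simultaneously, by vectors from small nets. The phase symmetry of the masks then makes them nearly independent of the numbers $a_i^*x$.

\paragraph{Related works.}
For Gaussian measurements, \eqref{eq:P} is exact with $m=O(n)$ \cite{CL}. For coded diffraction patterns and an arbitrary fixed signal, exactness was proved with $O(\log^4n)$ masks in \cite{CLS}, with $O(\log^2n)$ masks in \cite{GKK}, and with $O(\log n)$ masks by Huang and Li \cite{HL}. The last order is optimal for masks with erasures. Whether a number of masks independent of $n$ can suffice is asked in \cite{CLS}. Restrictions on peaky signals appear in \cite{KS} for sub-Gaussian measurements.

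For Gaussian measurements, the rank-one quartic objective has a benign landscape when $m$ is of order $n\log^3n$ \cite{SQW}, and also of order $n\log n$ \cite{CHLW,McRae}. The order $m=O(n)$ has been reached by changing the objective, as in \cite{CHLW2}. McRae \cite{McRae} reaches it for the quartic objective and sub-Gaussian measurements with $r$ of order $\log n$, and leaves coded diffraction patterns to future work. The closest work is that of Cai, Jin, Wu and Xia \cite{CJWX}. For any fixed signal and $O(\log n)$ masks, they prove an error bound over the semidefinite cone with a constant of order $\log^2n$, and they obtain benign overparameterized landscapes. Theorem~\ref{thm:main} assumes a flat signal, but it has no logarithm in the number of masks, the rank, or the error bound. Local results on AL subproblems for general SDPs are given in \cite{DLY}.

Several tools used below are borrowed. Summing the Hessian over directions $x\zeta^*$, and replacing $x$ by its difference from a column of $Y$, follow \cite{McRae}. Lemma~\ref{lem:cover} uses Maurey's empirical method as in \cite{RV}. The greedy construction in Lemma~\ref{lem:nets} is an energy increment argument of the kind used in \cite{FK}.

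\paragraph{Structure of the paper.}
Section~\ref{s:main} states the model and the results. Section~\ref{s:landscape} derives the main theorem from four estimates on the measurements, which are proved in Section~\ref{s:estimates}. Appendix~\ref{app:tech} collects probabilistic tools, and Appendix~\ref{app:one} treats rank one.

\subsection{Basic Definitions and Notations}

The Euclidean, $\ell_k$, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_k$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\bullet$ is the trace inner product. For $v\in\CC^N$, let
\[
\av v:=\frac1N\sum_{i=1}^Nv_i,\qquad \nm v_k:=\av{|v|^k}^{1/k},\qquad \nm v:=\nm v_2 .
\]
Products of vectors, scalar functions of vectors, indicators and inequalities are understood entrywise. For real $v$, let $v_\pm:=\max\{\pm v,0\}$.

The letter $g$ denotes a standard complex Gaussian variable, so $|g|^2$ is exponential with mean one. For $\psi:\CC\to\CC$, let $\psi^\circ:=\psi-\EE\psi(g)$. Derivatives are always taken in the real sense. A function is called \emph{smooth} if it and its derivatives up to order three are bounded. The cutoff $\theta(s):=\min\{(s-1)_+,1\}$ vanishes for $s\le1$ and equals one for $s\ge2$.

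Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on the parameters $(M,\mu)$ introduced below. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $k$, it fails with probability at most $n^{-k}$ once $n$ is large. The threshold on $n$ is uniform over the instances allowed in Subsection~\ref{ss:problem} with $L\le n^{10}$. Polynomially many such events, with a common threshold, hold simultaneously w.o.p.

\section{Main Results}\label{s:main}

This section has two subsections. The first describes the measurements and the notion of critical point, and the second states the results.

\subsection{Problem of Interest and Solution Type}\label{ss:problem}

Let $M,\mu\ge1$. The following are assumed throughout.
\begin{itemize}
\item[\textbf{(A1)}] $F\in\CC^{n\times n}$ has entries of modulus one and $F^*F=nI$.
\item[\textbf{(A2)}] The mask entries $d_{lj}$, $1\le l\le L$, $1\le j\le n$, are independent copies of a variable $d$ such that $M^{-1}\le|d|\le M$, $\EE|d|^2=1$, and $\ii d$ has the same law as $d$.
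\item[\textbf{(A3)}] $x\in\CC^n$ is a fixed unit vector with $n\|x\|_4^4\le\mu$.
\end{itemize}
Condition (A1) covers Fourier transforms in any dimension and Hadamard matrices. Condition (A2) implies $\EE d=\EE d^2=0$. It covers the octanary masks used in \cite{MSC}, for which $|d|^2\in\{1/2,3\}$. A normalized complex Gaussian signal satisfies (A3) with $\mu=3$ with probability tending to one.

Define $A:\CC^n\to\CC^m$ by $(Ah)_{(l,k)}:=\sum_jF_{kj}d_{lj}h_j$, and let $a_i^*$ be its $i$-th row. Then
\begin{equation}\label{eq:frame}
M^{-1}\|h\|\le\nm{Ah}\le M\|h\|,\qquad M^{-2}n\le\|a_i\|^2\le M^2n .
\end{equation}
Put $z:=Ax$, $b:=|z|^2$ and $\cA^*p:=m^{-1}\sum_ip_ia_ia_i^*$. For $\lambda\ge0$ and $\xi\in\RR^m$, the objective of interest is
\begin{equation}\label{eq:f}
f(Y):=\lambda\|Y\|_F^2+\tfrac12\nm{\cA(YY^*)-b-\xi}^2,\qquad Y\in\CC^{n\times r}.
\end{equation}
It covers least squares with noise $\xi$. It also covers \eqref{eq:Lr} for
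\[
\mathcal L_\beta(X;p):=\tr X+\av{p\,(\cA X-b)}+\tfrac\beta2\nm{\cA X-b}^2,
\]
since $\mathcal L_\beta(YY^*;p)/\beta$ differs by a constant from $f(Y)$ with $(\lambda,\xi)=(1/\beta,-p/\beta)$.

\begin{definition}
A matrix $Y$ is a $(\bar\rho,\kappa)$-critical point of $f$ if $\|\nabla f(Y)\|_F\le\bar\rho$ and $\nabla^2f(Y)\succeq-\kappa I$. A second-order critical point is a $(0,0)$-critical point.
\end{definition}

\subsection{Statement of the Main Theorem}

\begin{thm}\label{thm:main}
Assume (A1)--(A3). There are positive constants $L_0,n_0,\kappa,K$, depending only on $(M,\mu)$, with the following property. If $n\ge n_0$ and $L_0\le L\le n^{10}$, then with probability at least $1-1/n$, for all $r\ge2$, $\lambda\ge0$, $\xi\in\RR^m$ and $\bar\rho\ge0$, every $(\bar\rho,\kappa)$-critical point $Y$ of \eqref{eq:f} satisfies
\begin{equation}\label{eq:main}
\|YY^*-xx^*\|_*+\nm{\cA(YY^*)-b}\le K\big(\lambda+\nm\xi+\bar\rho^{\,2/3}\big).
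\end{equation}
In particular, if $\lambda=0$ and $\xi=0$, every second-order critical point satisfies $YY^*=xx^*$.
\end{thm}

Three remarks are in order. First, the theorem is a strict saddle property. Any method that finds approximate second-order critical points, such as cubic regularization \cite{NP}, can be used with $r=2$ from an arbitrary initial point.

Second, some restriction on $x$ is necessary. For octanary masks and $j\ne1$, one has $|d_{lj}|=|d_{l1}|$ for all $l$ with conditional probability at least $5^{-L}$ given $(d_{l1})_l$. For fixed $L$ and large $n$, the first coordinate vector therefore has the same intensities as another one with high probability.

Third, HALLaR adds a constraint $\|Y\|_F^2\le\tau$. At an exact stationary point its multiplier acts as an increase of $\lambda$, so \eqref{eq:apriori} below gives $\nm{\cA(YY^*)}\le\nm b+\nm\xi$. Moreover, $\nm b^2\le2.01$ w.o.p.\ for large $L_0$, by Proposition~\ref{prop:est}(c). For octanary masks and $\nm\xi\le0.01$, it follows that $\|Y\|_F^2\le2\nm{\cA(YY^*)}<2.9$. The bound $\tau\approx3\|x\|^2$ used in \cite{MSC} is then inactive, and the theorem applies to the constrained subproblem as well.

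\begin{corollary}\label{cor:AL}
On the event of Theorem~\ref{thm:main}, let $p_0\in\RR^m$, $\beta_1>0$ and $\beta_{k+1}\ge(2+4K)\beta_k$. For $k\ge1$, put $\nu_k:=(1+\nm{p_{k-1}})/\beta_k$, let $Y_k\in\CC^{n\times2}$ be any $(\nu_k^{3/2},\kappa)$-critical point of $\mathcal L_{\beta_k}(YY^*;p_{k-1})/\beta_k$, and set $p_k:=p_{k-1}+\beta_k(\cA(Y_kY_k^*)-b)$. Then $\|Y_kY_k^*-xx^*\|_*\le4K\nu_12^{-k}$.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:main} equals $2K\nu_k$. Hence $1+\nm{p_k}\le(1+2K)(1+\nm{p_{k-1}})$, and so $\nu_{k+1}\le\nu_k/2$.
\end{proof}

The next result is proved in Appendix~\ref{app:one}. Applied with $L=n^9$, it shows that Theorem~\ref{thm:main} is false for $r=1$.

\begin{prop}\label{prop:one}
Assume (A1) and (A2) with $|d|=1$, and let $x$ be a unit vector with a zero entry. Let $r=1$, $\lambda=0$ and $\xi=0$. With probability at least $1-Cn^8/L$, where $C$ is absolute, $f$ has a local minimizer $y$ with $\|yy^*-xx^*\|_F\ge1$.
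\end{prop}

\section{Landscape Analysis}\label{s:landscape}

The first subsection lists the properties of the measurements that are needed. The second proves Theorem~\ref{thm:main} from them by a deterministic argument.

\subsection{Properties of the Measurements}

\begin{prop}\label{prop:est}
There is $C_0=C_0(M,\mu)\ge1$ with the following property. For each $\epsilon\in(0,1)$ there are positive $B,\kappa_0,t_0,L_0$, depending on $(M,\mu,\epsilon)$, such that the following hold w.o.p.\ when $L_0\le L\le n^{10}$:
\begin{itemize}
\item[(a)] for every $i$, $\ m^{-1}\sum_{i'\ne i}|a_{i'}^*a_i|^4\le C_0^2n^2$;
\item[(b)] for every $X\succeq0$, $\ \|X-xx^*\|_*\le C_0\nm{\cA X-b}$;
\item[(c)] $|\av{b^2}-2|\le\epsilon$, and every $u=Ah$ with $h\perp x$ satisfies
\[
|\av{b\bar zu}|\le\epsilon\nm u_4,\qquad |\av{(b-1)|u|^2}|\le\epsilon\nm u_4^2,\qquad |\av{\bar zu|u|^2}|\le\epsilon\nm u_4^3;
\]
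\item[(d)] for every $\Delta\in\CC^n$, the vectors $\delta:=A\Delta$ and $v:=\re(\bar z\delta)$ satisfy
\begin{align}
\av{\min\{b,\kappa_0L\}\,\one_{\{b>B\}}|\delta|^2}&\le\epsilon\|\Delta\|^2,\label{eq:tail}\\
\av{v_-^2\,\one_{\{b\le B,\ |\delta|>t_0\|\Delta\|\}}}&\le\av{v_+^2}+\epsilon\|\Delta\|^2.\label{eq:sign}
\end{align}
\end{itemize}
\end{prop}

Statement (b) implies that $xx^*$ is the only feasible point of \eqref{eq:P}. Statement (c) is used to bring critical points near $xx^*$. Statements (a) and (d) are used to exclude spurious ones in that neighborhood.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Y$ be a $(\bar\rho,\kappa)$-critical point with $r\ge2$, and define
\[
X:=YY^*,\qquad e:=\cA X-b,\qquad \tilde e:=e-\xi,\qquad G:=\lambda I+\cA^*\tilde e .
\]
Multiplying $Y$ on the right by a unitary matrix preserves these quantities and criticality. It may therefore be assumed that
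\[
Y=[\,y,\ Z\,],\qquad y=\alpha x+h,\qquad \alpha\ge0,\qquad h\perp x,\qquad Z^*x=0 .
\]
Put $u:=Ah$, $q:=|u|^2+\cA(ZZ^*)$ and $\omega:=1-\alpha^2$, so that
\begin{equation}\label{eq:e}
e=-\omega b+2\alpha\re(\bar zu)+q .
\end{equation}

The gradient of $f$ is $2GY$, so $\|GY\|_F\le\bar\rho$. The coefficient of $s^2$ in $f(Y+sV)$ is $G\bullet VV^*+\frac12\nm{\cA(VY^*+YV^*)}^2$. Taking $V=\Delta\zeta^*$ shows that, for $\Delta\in\CC^n$ and unit $\zeta\in\CC^r$,
\begin{equation}\label{eq:soc}
\Delta^*G\Delta+2\nm{\re(\overline{A\Delta}\;AY\zeta)}^2\ge-\kappa\|\Delta\|^2 .
\end{equation}
Moreover, $G\bullet X\le\bar\rho\|Y\|_F$, and \eqref{eq:frame} gives $\|Y\|_F^2\le M^2\av{\cA X}\le M^2\nm{\cA X}$. Hence
\begin{equation}\label{eq:apriori}
\nm{\cA X}^2\le(\nm b+\nm\xi)\,\nm{\cA X}+M\bar\rho\,\nm{\cA X}^{1/2}.
\end{equation}

The first lemma localizes $Y$.

\begin{lemma}\label{lem:global}
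Suppose that Proposition~\ref{prop:est}(c) holds with parameter $\epsilon$ and that $\lambda,\nm\xi,\bar\rho,\kappa\le\epsilon$. Then $\nm e+\nm q+\|y-x\|\le C\epsilon^{1/4}$.
\end{lemma}

\begin{proof}
Since $\av{b^2}\le3$, relation \eqref{eq:apriori} shows that $\nm{\cA X}$, $\nm e$ and $\|Y\|_F$ are at most $C$. As $q\le2\cA X+2\alpha^2b$, the same is true of $\nm q$ and $\nm u_4$. In particular, it suffices to treat small $\epsilon$. Write $E:=\nm e^2$ and $s:=\av q$, and let $\approx$ denote equality up to $O(\epsilon)$.

Let $\gamma$ be a standard complex Gaussian vector in $\CC^r$ and put $U:=A[\,h,\ Z\,]\gamma$. Then
\[
\EE|U|^2=q,\qquad \EE|U|^4=2q^2,\qquad \EE[\bar\gamma_1U|U|^2]=2uq .
\]
Applying (c) to $U$ and averaging over $\gamma$ gives $\av{bq}\approx s$ and $\av{\bar zuq}\approx0$. Together with (c) and \eqref{eq:e}, this yields
\begin{equation}\label{eq:pop}
\av{eb}\approx s-2\omega,\qquad \av{eq}\approx\av{q^2}-\omega s .
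\end{equation}

The relations $G\bullet X\approx0$ and $x^*Gy\approx0$ give $\av{eb}\approx-E$ and $\av{e\re(\bar zu)}\approx\alpha E$. Multiplying \eqref{eq:e} by $e$ and averaging then gives $\av{eq}\approx(1-\omega-2\alpha^2)E=-(1-\omega)E$. Comparison with \eqref{eq:pop} shows that
\begin{equation}\label{eq:sq}
s\approx2\omega-E,\qquad \av{q^2}\approx\omega s-(1-\omega)E .
\end{equation}
Since $\av{q^2}\ge s^2$, it follows that
\begin{equation}\label{eq:dichotomy}
2(\omega-E)^2+E(1-E)=(2\omega-E)(\omega-E)+(1-\omega)E\le C\epsilon .
\end{equation}

Now sum \eqref{eq:soc}, with $\Delta=x$, over the $r$ coordinate vectors $\zeta$ and their multiples by $\ii$. Because $r\ge2$, this gives $x^*Gx\ge-\kappa-\frac12\av{b\,\cA X}$. Here $x^*Gx\approx-E$ and $\av{b\,\cA X}\approx2-E$, so $E\le2/3+C\epsilon$. By \eqref{eq:dichotomy}, $E\le C\epsilon$ and $|\omega|\le C\sqrt\epsilon$. By \eqref{eq:sq}, $s\le C\sqrt\epsilon$ and $\av{q^2}\le C\epsilon$. The proof is completed by $|\alpha-1|\le|\omega|$ and $\|h\|^2\le M^2s$.
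\end{proof}

The second lemma bounds each residual from below, however large the corresponding intensity is.

\begin{lemma}\label{lem:site}
If Proposition~\ref{prop:est}(a) holds, then $\tilde e_i\ge-CL\,(\lambda+\kappa+\nm{\tilde e}+\nm q)$ for every $i$.
\end{lemma}

\begin{proof}
Since $r\ge2$, there is a unit vector $\zeta=(0,\zeta')$, and its phase can be chosen so that $\re(a_i^*Z\zeta')=0$. Apply \eqref{eq:soc} with this $\zeta$ and $\Delta=a_i$. The number $(A\Delta)_i=\|a_i\|^2$ is real, so the $i$-th entry of $\re(\overline{A\Delta}\,AY\zeta)$ vanishes. Also $|AY\zeta|^2\le q$. Therefore
\[
-\tilde e_i\,\frac{\|a_i\|^4}m\le(\lambda+\kappa)\|a_i\|^2+\frac1m\sum_{i'\ne i}(\tilde e_{i'}+2q_{i'})|a_{i'}^*a_i|^2 .
\]
By the Cauchy--Schwarz inequality and (a), the last term is at most $C_0n(\nm{\tilde e}+2\nm q)$. The claim follows from \eqref{eq:frame} and $m=nL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
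\emph{Choice of constants.} Apply Proposition~\ref{prop:est} with $\epsilon_1:=1/(64C_0^2)$, and fix the resulting $B,\kappa_0,t_0$. Put
\[
\Delta:=y-x,\qquad D:=\|\Delta\|,\qquad \eta:=\nm e,\qquad \nu:=\lambda+\nm\xi .
\]
By Lemmas~\ref{lem:global} and~\ref{lem:site}, there is $\epsilon=\epsilon(M,\mu)\in(0,1)$ such that (a), (c) with parameter $\epsilon$, and $\nu,\bar\rho,\kappa\le\epsilon$ imply
\begin{equation}\label{eq:local}
\eta\le1,\qquad D\le\tfrac12,\qquad 2\sqrt B\,t_0M^2D\le\epsilon_1,\qquad \tilde e\ge-\kappa_0L .
\end{equation}
Apply Proposition~\ref{prop:est} once more to obtain (c) with this $\epsilon$, and set $\kappa:=\epsilon$. For suitable $L_0$ and $n_0$, all these statements hold with probability at least $1-1/n$.

By \eqref{eq:apriori}, the left side of \eqref{eq:main} is always at most $C(1+\nu+\bar\rho^{\,2/3})$. This proves \eqref{eq:main} when $\nu+\bar\rho^{\,2/3}>\epsilon$. In the remaining case \eqref{eq:local} holds.

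\emph{Basic inequality.} One has $(X-xx^*)x=-\omega x+\alpha h$ and $\alpha\ge1/2$. Also $\|Z\|_F^2\le(I-xx^*)\bullet(X-xx^*)$. Hence (b) gives
\begin{equation}\label{eq:DZ}
D\le2C_0\eta,\qquad \|Z\|_F^2\le C_0\eta .
\end{equation}
Let $\delta:=A\Delta$. On the one hand, $G\bullet(X-xx^*)=\lambda(\tr X-1)+\av{\tilde ee}\ge\eta^2-C_0\nu\eta$. On the other hand, $X-xx^*=y\Delta^*+\Delta y^*-\Delta\Delta^*+ZZ^*$ and $\|GY\|_F\le\bar\rho$. Combining these facts with \eqref{eq:DZ} gives
\begin{equation}\label{eq:basic}
\eta^2\le C_0\nu\eta+C\bar\rho\sqrt\eta+\av{\tilde e_-|\delta|^2}.
\end{equation}

\emph{Estimate of the last term.} Only indices with $\tilde e_i<0$ contribute, and at such an index
\[
|z_i+\delta_i|^2\le b_i+|\xi_i|,\qquad (\tilde e_i)_-\le b_i+|\xi_i| .
\]
They are divided into three groups.
\begin{itemize}
\item If $|\xi_i|>b_i$, then $|\delta_i|^2\le6|\xi_i|$ and $(\tilde e_i)_-\le2|\xi_i|$. This group contributes at most $12\nu^2$.
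\item If $|\xi_i|\le b_i$ and $b_i>B$, then $(\tilde e_i)_-\le2\min\{b_i,\kappa_0L\}$ by \eqref{eq:local}. By \eqref{eq:tail}, this group contributes at most $2\epsilon_1D^2$.
\item If $|\xi_i|\le b_i\le B$, then $|\delta_i|\le3\sqrt B$ and $(\tilde e_i)_-\le(e_i)_-+|\xi_i|$. This group contributes at most $3\sqrt BM\nu D+\av{e_-|\delta|^2\one_{\{b\le B\}}}$.
\end{itemize}
With $v:=\re(\bar z\delta)$, one has $e\ge|z+\delta|^2-b=2v+|\delta|^2$. Consequently
\[
e_-\le2|z||\delta|,\qquad e_-|\delta|^2\le(2v_--|\delta|^2)_+|\delta|^2\le v_-^2,\qquad 2v_+\le e_+ .
\]
Use the first bound where $|\delta|\le t_0D$ and the second elsewhere. By \eqref{eq:sign}, \eqref{eq:local} and the third bound,
\[
\av{e_-|\delta|^2\one_{\{b\le B\}}}\le2\sqrt B\,t_0M^2D^3+\av{v_+^2}+\epsilon_1D^2\le\tfrac14\eta^2+2\epsilon_1D^2 .
\]
Since $4\epsilon_1D^2\le\eta^2/4$ by \eqref{eq:DZ}, inequality \eqref{eq:basic} becomes $\eta^2/2\le C(\nu\eta+\nu^2+\bar\rho\sqrt\eta)$. Thus $\eta\le C(\nu+\bar\rho^{\,2/3})$, and (b) gives \eqref{eq:main}.
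\end{proof}

\section{Estimates for Coded Diffraction Patterns}\label{s:estimates}

This section proves Proposition~\ref{prop:est} by showing that averages of the form $\av{\psi^\circ(z)\phi(Ah)}$ are small uniformly in $h$. The first subsection treats bounded $\phi$. The second treats the large entries of $Ah$. The third assembles the proof.

\subsection{Bounded Test Functions}

\begin{prop}\label{prop:low}
Let $\psi,\phi:\CC\to\CC$ be bounded and Lipschitz, and let $\epsilon>0$. If $L\ge L_0(M,\mu,\psi,\phi,\epsilon)$, then w.o.p.\ $|\av{\psi^\circ(z)\phi(Ah)}|\le\epsilon$ for all $h\perp x$ with $\|h\|\le1$.
\end{prop}

\begin{proof}
After mollification, $\psi$ and $\phi$ may be assumed smooth. Constants in this proof may depend on them. Fix $h$ and $s\ge1$, and let $J:=\{j:\max\{|x_j|,|h_j|\}>s/\sqrt n\}$. Then $|J|\le2n/s^2$, so
\[
\|x\one_J\|^2\le|J|^{1/2}\|x\|_4^2\le\sqrt{2\mu}/s .
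\]
Let $x'$ and $h'$ be the restrictions of $x$ and $h$ to the complement of $J$. Condition on the $d_{lj}$ with $j\in J$, which fixes $w:=A(h-h')$. The quantity of interest differs by at most $Cs^{-1/2}$ from
\[
\Phi:=\av{\psi^\circ(Ax')\,\phi(w+Ah')} .
\]

By Lemma~\ref{lem:lindeberg}, the conditional mean of the $i$-th term of $\Phi$ is within $Cs/\sqrt n$ of $\EE[\psi^\circ(\gamma^Tx')\phi(w_i+\gamma^Th')]$, where $\gamma$ is a standard complex Gaussian vector in $\CC^n$. Put $h'':=h'-(x^*h')x$. Since $h\perp x$, one has $|x^*h'|\le\|x\one_J\|$. Replacing $(x',h')$ by $(x,h'')$ thus changes the Gaussian mean by at most $Cs^{-1/2}$. After the replacement it is zero, because $\gamma^Tx$ is distributed as $g$ and is independent of $\gamma^Th''$.

View $\Phi$ as a function of the independent vectors $d_{lj}(x_j,h_j)$, $j\notin J$, whose norms are at most $2Ms/\sqrt n$. By (A1), it is $C/\sqrt L$-Lipschitz, and its second derivatives in any one of these vectors are at most $C/L$. Lemma~\ref{lem:conc}(b) applies to its real and imaginary parts with $\Sigma=Cs^4/m$. Hence, for $n\ge s^3$,
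\[
\mathbb P\big(|\av{\psi^\circ(z)\phi(Ah)}|>Cs^{-1/2}\big)\le4\exp(-c\,nL/s^5).
\]
The average is $C$-Lipschitz in $h$, and the unit ball of $x^\perp$ has an $s^{-1/2}$-net of size at most $(9s)^n$. Choose $s$ large in terms of $\epsilon$, choose $L$ large in terms of $s$, and take a union bound.
\end{proof}

\subsection{Large Entries}

Call $\phi:\CC\to\CC$ \emph{admissible} if $|\phi(0)|\le1$ and $|\phi(u)-\phi(u')|\le(1+|u|+|u'|)|u-u'|$. Then $|\phi(u)|\le3|u|^2$ for $|u|\ge1$. In this subsection $t_*$ and $L_*$ are sufficiently large constants depending only on $(M,\mu)$, and $L_*\le L\le n^{10}$. The main result of the subsection needs no orthogonality between $h$ and $x$.

\begin{prop}\label{prop:high}
Let $\psi$ and its derivatives up to order three be bounded by one, let $\phi$ be admissible, and let $t_*\le t\le n^{1/10}$. Put
\[
\cE:=t^{-1/20}+\frac1L\Big(1+\frac{\log L}{\log t}\Big).
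\]
Then w.o.p.\ every $u=Ah$ with $\|h\|\le1/M$ satisfies
\begin{equation}\label{eq:high}
\big|\av{\psi^\circ(z)\,\phi(u)\,\theta(|u|/t)}\big|\le C\cE+C\cE^{1/2}\av{|\psi^\circ(z)||u|^2}^{1/2}.
\end{equation}
The probability bound is uniform in $\psi$, $\phi$ and $t$.
\end{prop}

The proof uses the norms
\[
N_t(v):=\max\{\nm{v\one_T}:|T|\le m_t\},\qquad m_t:=\lceil m/t^2\rceil .
\]
Note that $m_t\le2m/t^2$ for $t\le n^{1/3}$. The first lemma shows that a vector with small entries cannot place much energy on few measurements.

\begin{lemma}\label{lem:flat}
For $t_*\le t\le n^{1/3}$, w.o.p.\ every $h\in\CC^n$ satisfies
\[
N_t(Ah)\le C\|h\|/\sqrt L+C\sqrt{n\log t}\;\|h\|_\infty/t .
\]
\end{lemma}

\begin{proof}
Let $\tau:=t/\sqrt{L\log t}$ and $\mathcal B:=\{h:\|h\|\le1,\ \|h\|_\infty\le\tau/\sqrt n\}$. By homogeneity it suffices to show that $N_t(Ah)\le C/\sqrt L$ on $\mathcal B$.

Fix $w$ with $\nm w=1$ and put $\Phi_w:=\max_{h\in\mathcal B}\re\av{\bar w\,Ah}$. By (A1), $\av{\bar w\,Ah}=\sum_{l,j}d_{lj}h_jc_{lj}$ with coefficients satisfying $\sum_{l,j}|c_{lj}|^2=1/L$. Hence
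\[
\EE\Phi_w\le\Big(\EE\sum_j\Big|\sum_ld_{lj}c_{lj}\Big|^2\Big)^{1/2}=L^{-1/2}.
\]
Moreover, $\Phi_w$ is a convex $\tau/\sqrt m$-Lipschitz function of the masks. By Lemma~\ref{lem:conc}(a), it exceeds $(1+C_1)/\sqrt L$ with probability at most $\exp(-C_1^2m_t\log t/(16M^2))$.

For each support of size $m_t$, take a $1/2$-net of the unit sphere. There are at most $(25\mathrm e\,t^2)^{m_t}$ points in total. For large $C_1$, the bound holds at all of them with probability at least $1-\exp(-m_t)$, and $m_t\ge n^{1/3}$. Since $w\mapsto\Phi_w$ is a seminorm, it follows that $N_t(Ah)\le2(1+C_1)/\sqrt L$ on $\mathcal B$.
\end{proof}

The second lemma gives a net at a single scale. Its entropy is much smaller than $n/t^2$.

\begin{lemma}\label{lem:cover}
For $t_*\le t\le n^{1/3}$ there is a deterministic set $\mathcal M_t\subseteq\CC^n$ with $\log|\mathcal M_t|\le Cnt^{-3}\log t$ such that w.o.p.\ the following hold whenever $\|h\|\le1$:
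\begin{itemize}
\item[(a)] some $\tilde h\in\mathcal M_t$ satisfies $N_t(A(h-\tilde h))\le C\|h\|/\sqrt L+t^{-1/5}$;
\item[(b)] if $t\ge n^{3/10}$, then $N_t(Ah)\le C/\sqrt L+Cn^{-1/40}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $h=h^\flat+h^\sharp$, where $h^\sharp$ keeps the entries of modulus greater than $t^{3/4}/\sqrt n$. Lemma~\ref{lem:flat} gives
\[
N_t(Ah^\flat)\le C\|h\|/\sqrt L+Ct^{-1/4}\sqrt{\log t},
\]
and $\|h^\sharp\|_1\le R:=\sqrt n\,t^{-3/4}$. As $N_t(Ah^\sharp)\le\sqrt2\,\|Ah^\sharp\|_\infty/t\le\sqrt2MR/t$, statement (b) follows.

The vector $h^\sharp$ is the mean of a random vector taking values in the set of $4n+1$ atoms that consists of zero and the coordinate vectors multiplied by $\pm2R$ or $\pm2\ii R$. Let $\tilde h$ be the average of $N:=\lceil n/t^3\rceil$ independent copies, and let $\mathcal M_t$ be the set of all averages of $N$ atoms. Then $|\mathcal M_t|\le\binom{4n+N}N\le(5\mathrm e\,t^3)^N$ and $N\le2n/t^3$.

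Keep the masks fixed and put $V:=A(\tilde h-h^\sharp)$. By Hoeffding's inequality, $\EE\exp(|V_i|^2/\varsigma)\le2$ for all $i$, with $\varsigma=Ct^{3/2}$. Jensen's inequality, applied to the average over the maximizing set and then to the expectation, gives
\[
\EE N_t(V)^2\le\frac{m_t}m\,\varsigma\log\frac{2m}{m_t}\le Ct^{-1/2}\log t .
\]
Some realization attains this bound. Since $t\ge t_*$, statement (a) follows.
\end{proof}

For $t$ as in Proposition~\ref{prop:high}, define the scales $\tau_0:=t$ and $\tau_{s+1}:=\tau_s^{11/10}$. Let $S$ be the first index with $\tau_S\ge n^{3/10}$. Then $\tau_S\le n^{1/3}$ and $\tau_{s+1}\ge16\tau_s$. Applying Lemma~\ref{lem:cover} to $h$ at each scale would incur the error $C/\sqrt L$ an unbounded number of times. The next lemma avoids this loss.

\begin{lemma}\label{lem:nets}
There are sets $\mathcal N_s\subseteq\CC^m$, $0\le s<S$, determined by $A$, with $\log|\mathcal N_s|\le Cn\tau_s^{-3}\log\tau_s$, such that w.o.p.\ the following holds. For every $h$ with $\|h\|\le1/M$ there are $v_s\in\mathcal N_s$ for which the errors $\eta_s:=N_{\tau_s}(Ah-v_s)$ satisfy $\eta_s\le1/4$ and $\sum_s\eta_s^2\le C\cE$.
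\end{lemma}

\begin{proof}
For a set $T$ of indices, let $P_T$ be the orthogonal projector onto the span of $\{a_i:i\in T\}$. Nested sets $T_0\supseteq T_1\supseteq\cdots$ are built backwards, starting from $T_s:=\emptyset$ for $s\ge S$. To build $T_s$, begin with $T:=T_{s+1}$. As long as $N_{\tau_s}(A(h-P_Th))>\tau_s^{-1/5}$, add to $T$ a set $T'$ that attains this norm. The vector $A(h-P_{T\cup T'}h)$ vanishes on $T'$, so
\[
\tau_s^{-1/5}<\nm{\one_{T'}A(P_{T\cup T'}h-P_Th)}\le M\|P_{T\cup T'}h-P_Th\| .
\]
Each step therefore raises $\|P_Th\|^2\le M^{-2}$ by more than $M^{-2}\tau_s^{-2/5}$, and there are at most $\tau_s^{2/5}$ steps. With $h_s:=P_{T_s}h$, it follows for $s<S$ that
\begin{equation}\label{eq:greedy}
N_{\tau_s}(A(h-h_s))\le\tau_s^{-1/5},\qquad |T_s|\le\sum_{s'\ge s}2m\tau_{s'}^{-8/5}\le4m\tau_s^{-8/5}.
\end{equation}

Let $k$ be the least integer with $(11/10)^k\ge2+\log L/\log t$. Then $k\le C(1+\log L/\log t)$ and $\tau_{s+k}\ge L\tau_s^2$. Decompose
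\[
h=(h-h_s)+(h_s-h_{s+k})+h_{s+k}.
\]
The first term is controlled by \eqref{eq:greedy}. The second is approximated by a point of $\mathcal M_{\tau_s}$, using Lemma~\ref{lem:cover}(a).

If $s+k\ge S$, the third term is zero, and $\mathcal M'_s:=\{0\}$ is used. Otherwise put $R:=4m\tau_{s+k}^{-8/5}$. Let $\mathcal M_s'$ be the union, over all $T$ with $|T|\le R$, of $(\tau_s^{-1/5}/M)$-nets of the ball of radius $1/M$ in the range of $P_T$. These nets can be chosen so that
\[
\log|\mathcal M_s'|\le R\log(\mathrm em/R)+2R\log(3\tau_s^{1/5})\le Cm\tau_{s+k}^{-3/2}\le Cn\tau_s^{-3}.
\]
Set $\mathcal N_s:=A(\mathcal M_{\tau_s}+\mathcal M_s')$. Some $v_s\in\mathcal N_s$ then has
\[
\eta_s\le3\tau_s^{-1/5}+C\|h_s-h_{s+k}\|/\sqrt L\le1/4 .
\]
Since the projectors are nested, $\sum_s\|h_s-h_{s+k}\|^2=\sum_s(\|h_s\|^2-\|h_{s+k}\|^2)\le k$. Hence $\sum_s\eta_s^2\le Ct^{-2/5}+Ck/L\le C\cE$.
\end{proof}

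\begin{proof}[Proof of Proposition~\ref{prop:high}]
Let $\sigma$ have independent entries, uniform on $\{\pm1,\pm\ii\}$ and independent of the masks. By (A2), $A\,\mathrm{diag}(\sigma)$ has the same law as $A$, and the two matrices map the ball $\|h\|\le1/M$ onto the same set. It therefore suffices to prove \eqref{eq:high} with $z$ replaced by $A(\sigma x)$, which is denoted by $z$ in this proof. The sets $\mathcal N_s$ do not depend on $\sigma$.

Put $\phi_s(u):=\phi(u)[\theta(|u|/\tau_s)-\theta(|u|/\tau_{s+1})]$, so that
\[
\phi(u)\theta(|u|/t)=\sum_{s<S}\phi_s(u)+\phi(u)\theta(|u|/\tau_S).
\]
Since $\nm u\le1$, at most $m_{\tau_S}$ entries of $u$ exceed $\tau_S$ in modulus. By Lemma~\ref{lem:cover}(b), the last term contributes at most $CN_{\tau_S}(u)^2\le C\cE$ to the left side of \eqref{eq:high}.

\emph{Step 1: passing to the nets.} The function $\phi_s$ is supported on $\tau_s\le|u|\le2\tau_{s+1}$, and its local Lipschitz constant at $u$ is at most $C|u|$. Let $I_s:=[\tau_s/2,4\tau_{s+1}]$. If $|u|\notin I_s$ and $\phi_s(v)\ne0$, then $\phi_s(u)=0$ and $|v|\le2|u-v|$. Hence, for all $u,v\in\CC$,
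\begin{equation}\label{eq:pointwise}
|\phi_s(u)-\phi_s(v)|\le C\big(|u|\one_{\{|u|\in I_s\}}+|u-v|\big)|u-v| .
\end{equation}
Take $v_s$ from Lemma~\ref{lem:nets}. The vector $\phi_s(u)-\phi_s(v_s)$ is supported on
\[
Q_s:=\{|u|>\tau_s/2\}\cup\{|u-v_s|>\tau_s/2\}.
\]
Because $\nm u\le1$ and $\eta_s\le1/4$, one has $|Q_s|\le5m_{\tau_s}$, and so $\nm{(u-v_s)\one_{Q_s}}\le\sqrt5\,\eta_s$. In particular, \eqref{eq:pointwise} gives $\nm{\phi_s(v_s)}_1\le C_2$ for a constant $C_2=C_2(M,\mu)$. Each number lies in at most two of the intervals $I_s$. The Cauchy--Schwarz inequality and \eqref{eq:pointwise} thus give
\begin{equation}\label{eq:step1}
\sum_{s<S}\av{|\psi^\circ(z)||\phi_s(u)-\phi_s(v_s)|}\le C\cE^{1/2}\av{|\psi^\circ(z)||u|^2}^{1/2}+C\cE .
\end{equation}

\emph{Step 2: the estimate on the nets.} Fix $s<S$ and write $\tau:=\tau_s<n^{3/10}$. Let $\mathcal W$ be the set of vectors $w=\phi_s(v)$ with $v\in\mathcal N_s$ and $\nm w_1\le C_2$. They satisfy $\|w\|_\infty\le C\tau^{11/5}$, and therefore
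\[
\nm w\le C\tau^{11/10},\qquad \nm w_{22/21}\le C\tau^{1/10}.
\]
It is claimed that w.o.p.
\begin{equation}\label{eq:step2}
|\av{\psi^\circ(z)w}|\le C\tau^{-1/20}\qquad\text{for all }w\in\mathcal W .
\end{equation}

Write $x=x^\flat+x^\sharp$, where $x^\sharp$ keeps the entries of modulus greater than $\tau^{1/4}/\sqrt n$. By (A3), $\|x^\sharp\|\le\sqrt\mu\,\tau^{-1/4}$ and $\|x\|_\infty\le(\mu/n)^{1/4}$. For each $l$, Lemma~\ref{lem:moments} applies to the variables $d_{lj}\sigma_jx_j^\sharp\tau^{1/4}/(M\sqrt\mu)$. It shows that w.o.p.\ $\nm{A(\sigma x^\sharp)}_{22}\le C\tau^{-1/4}$. By H\"older's inequality, replacing $z$ by $z^\flat:=A(\sigma x^\flat)$ changes the left side of \eqref{eq:step2} by at most $C\tau^{-3/20}$.

By Hoeffding's inequality and (A3), w.o.p.\ $|\sum_j|d_{lj}x_j|^2-1|\le n^{-1/4}$ for all $l$. Condition on masks with this property. Each entry of $z^\flat$ then has variance $1+O(\tau^{-1/2})$, its square has mean zero, and $\sum_j|x_j|^3\le\sqrt{\mu/n}$. Lemma~\ref{lem:lindeberg} gives $|\EE_\sigma\av{\psi^\circ(z^\flat)w}|\le C\tau^{-1/2}$.

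As a function of the variables $\sigma_jx_j^\flat$, the average $\av{\psi^\circ(z^\flat)w}$ is $C\nm w$-Lipschitz. Its second derivatives in any one variable are at most $C\nm w_1$. Lemma~\ref{lem:conc}(b) applies with $\Sigma=C\tau^{27/10}/n$, so a deviation of $\tau^{-1/20}$ from the mean has probability at most $4\exp(-cn\tau^{-14/5})$. Since $\log|\mathcal N_s|\le Cn\tau^{-3}\log\tau$, $\tau\ge t_*$ and $n\tau^{-14/5}\ge n^{4/25}$, a union bound proves \eqref{eq:step2}.

Finally, $\sum_s\tau_s^{-1/20}\le Ct^{-1/20}$. Summing \eqref{eq:step2} over $s$ and adding \eqref{eq:step1} gives \eqref{eq:high}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:est}}

Lemma~\ref{lem:moments}, applied to each mask, shows that for each fixed $k$, w.o.p.
\begin{equation}\label{eq:zmom}
\|z\|_\infty\le M\log n,\qquad \nm z_k\le MC_k .
\end{equation}

\begin{proof}[Proof of (a)]
Let $i=(l,k)$ and $i'=(l',k')\ne i$. By (A1), $a_{i'}^*a_i=(F\zeta)_{k'}$, where $\zeta_j:=\bar F_{kj}(d_{l'j}\bar d_{lj}-\one_{\{l=l'\}})$. The $\zeta_j$ are independent, centered and bounded by $M^2$. Apply Lemma~\ref{lem:moments} to $\zeta/(M^2\sqrt n)$ with exponent four, and take a union bound over $(l,k,l')$.
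\end{proof}

\begin{proof}[Proof of (b)]
Let $\psi$ be smooth and let $\phi$ be one of the admissible functions $1$, $u$, $|u|^2$, $u^2$, $u|u|$. Denote its degree of homogeneity by $k$, and let $\epsilon'>0$. Apply Proposition~\ref{prop:high} with a large constant $t$, and Proposition~\ref{prop:low} to $\phi(u)(1-\theta(|u|/t))$. For $L$ large, homogeneity and \eqref{eq:frame} give, w.o.p.,
\begin{equation}\label{eq:dec}
|\av{\psi^\circ(z)\phi(Ah)}|\le\epsilon'\nm{Ah}^k\qquad\text{for all }h\perp x .
\end{equation}
Only finitely many functions $\psi$ are used below.

Write $X=(1-\omega)xx^*+hx^*+xh^*+W$, where $h\perp x$, $W\succeq0$ and $Wx=0$. Put $u:=Ah$, $v:=\re(\bar zu)$ and $w:=\cA W\ge0$. Then $e:=\cA X-b=-\omega b+2v+w$. By \eqref{eq:frame}, $\|X-xx^*\|_*\le2M^2\Gamma$, where $\Gamma:=|\omega|+\nm u+\av w$.

Apply \eqref{eq:dec} to $h$ and to the eigenvectors of $W$. Since $|g|^2$ is exponential,
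\[
\av{e\exp(-b)}=-\frac\omega4+\frac{\av w}2+O(\epsilon'\Gamma),\qquad
\av{e\exp(-2b)}=-\frac\omega9+\frac{\av w}3+O(\epsilon'\Gamma).
\]
This linear system is nonsingular, so
\begin{equation}\label{eq:b1}
|\omega|+\av w\le C\nm e+C\epsilon'\Gamma .
\end{equation}
Next let $\chi:=\exp(-b)$. Since $|v|\le|z||u|$ and $\chi|z|\le1$,
\[
2\chi v_+|u|=\chi v|u|+\chi|v||u|\ge\chi v|u|+\chi^2v^2=\re(\chi\bar z\,u|u|)+\tfrac12\chi^2b|u|^2+\tfrac12\re(\chi^2\bar z^2u^2).
\]
By \eqref{eq:dec}, the average of the right side is at least $(1/18-2\epsilon')\nm u^2$. As $w\ge0$, one has $2v_+\le|e|+|\omega|b$. The average of the left side is thus at most $(\nm e+|\omega|)\nm u$. For a small constant $\epsilon'$, this and \eqref{eq:b1} give $\Gamma\le C\nm e$.
\end{proof}

\begin{proof}[Proof of (c)]
Normalize $\nm u_4\le1$, so that $\|h\|\le M$. Each of the four quantities has the form $\av{P^\circ(z)Q(u)}$, where $P$ and $Q$ are monomials in a variable and its conjugate, and $\deg Q\le3$. Let $P_R$ and $Q_R$ be their products with $1-\theta(|\cdot|/R)$, for $R\ge1$. By \eqref{eq:zmom} and $\nm u_4\le1$,
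\[
\nm{P^\circ(z)}_8+\nm{Q(u)}_{8/7}\le C,\qquad
\nm{P^\circ(z)-P_R^\circ(z)}_8+\nm{Q(u)-Q_R(u)}_{8/7}\le CR^{-1/2}.
\]
By H\"older's inequality, the truncation changes the average by at most $CR^{-1/2}$. Fix $R$ so that this is at most $\epsilon/2$, and apply Proposition~\ref{prop:low} to $P_R$ and $Q_R(M\,\cdot)$.
\end{proof}

\begin{proof}[Proof of (d)]
By homogeneity, assume that $\|\Delta\|=1/M$.

Let $\psi_1:\CC\to[0,1]$ be smooth, equal to zero on $|z|\le1/2$ and equal to one on $|z|\ge1$. For $R\ge1$, the functions $\psi_R:=\psi_1(\cdot/\sqrt R)$ have uniformly bounded derivatives. By \eqref{eq:zmom} with $k=164$, both $\av{\psi_R(z)}$ and $\EE\psi_R(g)$ are at most $CR^{-82}$.

Suppose that $t_*\le R\le M^2\log^2n$, and put $\Theta:=\av{\psi_R(z)|\delta|^2}$. Apply Proposition~\ref{prop:high} to a fixed multiple of $\psi_R$, with $\phi(u)=|u|^2$ and $t=R^{40}$. Then $\cE\ge R^{-2}$, and
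\[
\Theta\le4t^2\av{\psi_R(z)}+\EE\psi_R(g)+C\cE+C\cE^{1/2}\big(\Theta+\EE\psi_R(g)\big)^{1/2}.
\]
Hence $\Theta\le C\cE$, which gives
\begin{equation}\label{eq:level}
\av{\one_{\{b>R\}}|\delta|^2}\le\frac C{R^2}+\frac CL\Big(1+\frac{\log L}{\log R}\Big).
\end{equation}
For $R>M^2\log^2n$ the left side vanishes by \eqref{eq:zmom}. If $t_*\le B\le\kappa_0L$, then
\[
\min\{b,\kappa_0L\}\one_{\{b>B\}}\le\sum_R2R\,\one_{\{b>R\}},
\]
where $R$ runs over the numbers $B,2B,4B,\dots$ not exceeding $\kappa_0L$. Insert \eqref{eq:level} and split the sum at $R=\sqrt L$. The left side of \eqref{eq:tail} is then at most $C/B+C\kappa_0+CL^{-1/2}\log L$. This proves \eqref{eq:tail} for suitable $B$, $\kappa_0$ and $L_0$.

With $B$ fixed, let $\chi:\CC\to[0,1]$ be continuous, radial, compactly supported, and equal to one on $|z|^2\le B$. On the product of $\CC$ and the unit circle, the function
\[
(z,\zeta)\mapsto\chi(z)\re(\bar z\zeta)\,|\re(\bar z\zeta)|
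\]
is continuous, compactly supported and odd in $z$. By Fej\'er's theorem and mollification, it is uniformly within $\epsilon/(2M^2)$ of a finite sum $\sum_k\tilde\psi_k(z)\zeta^k$ with odd smooth $\tilde\psi_k$. Thus $\tilde\psi_k^\circ=\tilde\psi_k$, and each function $|u|^2(u/|u|)^k$ is a multiple of an admissible one. Apply Proposition~\ref{prop:high} to each term, with $t$ a large constant and $L$ large. This gives
\[
\big|\av{\chi(z)\,\theta(|\delta|/t)\,v|v|}\big|\le\epsilon/M^2 .
\]
Since $v|v|=v_+^2-v_-^2$, inequality \eqref{eq:sign} follows with $t_0:=2Mt$.
\end{proof}

\appendix

\section{Technical Results}\label{app:tech}

This appendix records two standard inequalities and derives a moment bound from the first.

\begin{lemma}\label{lem:conc}
Let $\zeta_1,\dots,\zeta_N$ be independent random vectors in Euclidean spaces with $\|\zeta_j\|\le c_j$, and let $\Phi$ be a real $K_1$-Lipschitz function of $\zeta=(\zeta_1,\dots,\zeta_N)$. Then $\mathbb P(\Phi>\EE\Phi+s)\le\exp(-s^2/(2\Sigma))$ for $s>0$ in each of the following cases:
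\begin{itemize}
\item[(a)] $\Phi$ is convex and $\Sigma\ge4K_1^2\max_jc_j^2$;
\item[(b)] $\Phi$ is twice differentiable, its Hessian in each single $\zeta_j$ has norm at most $K_2$, and $\Sigma\ge8K_1^2\max_jc_j^2+8K_2^2\sum_jc_j^4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi_j$ be the infimum of $\Phi$ over the $j$-th variable in the ball of radius $c_j$. By \cite[Theorem~6.7]{BLM}, the tail bound holds whenever $\sum_j(\Phi-\Phi_j)^2\le\Sigma$ almost surely. In case (a), $\Phi-\Phi_j\le2c_j\|\nabla_j\Phi\|$ for any subgradient $\nabla\Phi$. In case (b), Taylor's formula gives $\Phi-\Phi_j\le2c_j\|\nabla_j\Phi\|+2K_2c_j^2$.
\end{proof}

\begin{lemma}[Lindeberg]\label{lem:lindeberg}
Let $\zeta_j$ be independent centered random vectors in $\RR^k$, $k\le4$, and let $\gamma$ be a centered Gaussian vector with the covariance of $\sum_j\zeta_j$. If the third derivatives of $\Phi$ are bounded by $K_3$, then $|\EE\Phi(\sum_j\zeta_j)-\EE\Phi(\gamma)|\le CK_3\sum_j\EE\|\zeta_j\|^3$, where $C$ is absolute.
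\end{lemma}

\begin{proof}
Replace the $\zeta_j$ one at a time by independent Gaussian vectors with the same covariance, and expand to second order.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\zeta_1,\dots,\zeta_n$ be independent centered complex variables with $|\zeta_j|\le c_j\le n^{-1/6}$ and $\sum_jc_j^2\le1$. For each fixed $k\ge2$, w.o.p.\ $\|F\zeta\|_\infty\le\log n$ and $\nm{F\zeta}_k\le C_k$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Hoeffding's inequality gives the first claim, and also $\EE\nm{F\zeta}_k\le C_k'$. The function
\[
\Phi(\zeta):=\min\{\nm{z'}_k+n^{1/8}\nm{z''}\ :\ z'+z''=F\zeta\}
\]
is convex and $n^{1/8}$-Lipschitz, and $\Phi(\zeta)\le\nm{F\zeta}_k$. Lemma~\ref{lem:conc}(a) with $\Sigma=4n^{-1/12}$ shows that $\Phi\le C_k'+1$ w.o.p. For the minimizing pair, the first claim gives $|F\zeta|\le|z'|+\min\{|z''|,\log n\}$. The $k$-th power of the last term has average at most $(C_k'+1)^2n^{-1/4}\log^{k-2}n$, which tends to zero.
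\end{proof}

\section{Proof of Proposition~\ref{prop:one}}\label{app:one}

Assume that $x_1=0$, and let $y_0$ be the first coordinate vector. Since $|d|=1$ and $\EE d=\EE d^2=0$, every Hermitian $H$ satisfies
\[
\EE\nm{\cA H}^2=(\tr H)^2+\sum_{j\ne k}|H_{jk}|^2 .
\]
Write $y=y_1y_0+v$ with $v_1=0$, and put $s:=|y_1|^2-1$. Taking $H=yy^*-xx^*$ and dropping the nonnegative terms of degree four in $v$ gives
\begin{equation}\label{eq:popone}
2\,\EE f(y)-2\,\EE f(y_0)\ge s^2+4s\|v\|^2+2\big(\|v\|^2-|x^*v|^2+\|xv\|^2\big),
\end{equation}
where $xv$ is the entrywise product.

Write $v=\alpha x+v'$ with $v'\perp x$. The expression in parentheses equals $\|v'\|^2+\|xv\|^2$. Moreover, $|\alpha|/\sqrt n\le|\alpha|\|x\|_4^2\le\|xv\|+\|v'\|$. The expression is therefore at least $\varepsilon\|v\|^2$, where $\varepsilon:=1/(3n)$. On the compact set
\[
\Omega:=\{y:\ |s|\le\varepsilon/4,\ \|v\|^2\le\varepsilon/16\},
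\]
the right side of \eqref{eq:popone} is at least $s^2+\varepsilon\|v\|^2$. On the boundary of $\Omega$ it is thus at least $\varepsilon^2/16$.

The quadratic form $H\mapsto\nm{\cA H}^2$ is the average of $L$ i.i.d.\ forms, each with Hilbert--Schmidt norm at most $n^2$. Its Hilbert--Schmidt distance from its mean has second moment at most $n^4/L$. Also $\|yy^*-xx^*\|_F\le3$ on $\Omega$. By Chebyshev's inequality, with probability at least $1-Cn^8/L$ one has $|2f-2\,\EE f|<\varepsilon^2/32$ on all of $\Omega$.

On this event, $f$ is larger at every boundary point of $\Omega$ than at $y_0$. A minimizer $y$ of $f$ over $\Omega$ is then an interior point, and hence a local minimizer of $f$. It satisfies
\[
\|yy^*-xx^*\|_F^2\ge(1+s)^2+1-2\|v\|^2\ge1 ,
\]
which completes the proof. \qed

\end{document}
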